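# Tight Bounds for Parallel Acyclic Joins with Output Size up to p·IN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Yi showed that $p$ servers can compute any acyclic join in $O(1)$ rounds with load $O(\mathrm{IN}/p+\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}/p)$. For joins that are not r-hierarchical and $\mathrm{IN}\le\mathrm{OUT}\le p\cdot\mathrm{IN}$, they proved a lower bound within a factor $\log\mathrm{IN}$ of this. We close the gap for every such join, for tuple-based constant-round algorithms and $\mathrm{IN}$ at least a query-dependent power of $p$.

Neither side of the gap is the answer in general. Let $\ell$ be the length of the longest minimal path in the query, and let $\lambda=\log p/\log(2p\log^2p\cdot\mathrm{IN}/\mathrm{OUT})$. The best possible improvement on their algorithm is a factor $\Theta(\lambda)$ if $\ell=3$, $\Theta(\sqrt\lambda)$ if $\ell=4$, and $\Theta(1)$ if $\ell\ge5$. At $\mathrm{OUT}=p\cdot\mathrm{IN}$ we have $\lambda=\Theta(\log p/\log\log p)$.

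In the same model, every cyclic join needs load $\Omega(\mathrm{OUT}/p)$ when $\mathrm{OUT}/\mathrm{IN}$ is at most a small power of $p$. Thus the square-root bound holds for the acyclic joins and no others.

## 1 Introduction

A join is a hypergraph $\mathcal Q=(\mathcal V,\mathcal E)$ whose vertices are attributes. An instance supplies a relation $R(e)$ for each of the $m$ edges $e\in\mathcal E$. A join result consists of one tuple from each relation, all agreeing on their shared attributes. The query has constant size. We consider the instances with at most $\mathrm{IN}$ tuples and at most $\mathrm{OUT}$ results, and ask how much communication they require.

### 1.1 The model of computation

We use the massively parallel computation (MPC) model with the conventions of Hu and Yi [8]. The input starts evenly spread over $p\ge2$ servers, which communicate for $O(1)$ rounds. The *load* is the largest amount that a server receives in a round. The initial placement counts, so the load is at least $\mathrm{IN}/p$. Throughout, $\mathrm{IN}\ge p^{1+\epsilon}$ for a constant $\epsilon>0$.

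Algorithms are *tuple-based*: tuples are indivisible, and a result can be emitted only by a server holding all of its tuples. Our upper bounds charge one unit per tuple or $O(\log\mathrm{IN})$-bit integer. Our lower bounds charge only for tuples. Hidden constants may depend on the query, the number of rounds, and fixed exponents such as $\epsilon$. Logarithms are binary.

### 1.2 Classification of acyclic joins

A join is *acyclic* if its edges can be arranged as the nodes of a *join tree*, in which the nodes containing any given attribute are connected.

A *minimal path* of length $j$ is a sequence of distinct attributes $x_0,\dots,x_j$, two of which lie in a common edge exactly when they are consecutive. Let $\ell=\ell(\mathcal Q)$ be the greatest length of a minimal path. The *line-$j$ join* $R_1(x_0,x_1)\Join\dots\Join R_j(x_{j-1},x_j)$ has $\ell=j$.

A join is *hierarchical* if, for any two attributes, the sets of edges containing them are nested or disjoint. It is *r-hierarchical* if this holds after edges contained in other edges are deleted. An acyclic join is r-hierarchical exactly when $\ell\le2$ [8, Lemma 2], and Hu and Yi solve this case instance-optimally.

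For $\ell\ge3$ and $\mathrm{IN}\le\mathrm{OUT}\le p\cdot\mathrm{IN}$, they place the optimal load between
$$\Omega\Big(\frac{\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}{p\log\mathrm{IN}}\Big)\qquad\text{and}\qquad O\Big(\frac{\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}{p}\Big)$$
[8, Theorems 7 and 8]. One might expect the logarithm to be a loss in the analysis, and all these joins to be equally hard. Both expectations turn out to be false.

### 1.3 Our results

For $\mathrm{IN}\le\mathrm{OUT}\le p\log^2p\cdot\mathrm{IN}$, put
$$\tau=\sqrt{\frac{\mathrm{OUT}}{\mathrm{IN}}},\qquad \xi=\frac{2p\log^2p}{\tau^2},\qquad \lambda=\frac{\log p}{\log\xi}.$$
Then $\xi\ge2$ and $1/3\le\lambda\le\log p$. Since $p\lambda^2/\tau^2=\xi/(2\log^2\xi)$ and $\log^2\xi\le5\sqrt\xi$, we have
$$\sqrt\xi/10\ \le\ p\lambda^2/\tau^2\ \le\ \xi. \tag{1}$$

Our main result is Table 1, which follows from Theorems 3 and 4 and, for the upper bound in the last row, from [8].

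| Acyclic join | Optimal load | Value at $\mathrm{OUT}=p\cdot\mathrm{IN}$ |
|---|---|---|
| $\ell=3$ | $\Theta\Big(\dfrac{\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}{p\,\lambda}\Big)$ | $\Theta\Big(\dfrac{\mathrm{IN}}{\sqrt p}\cdot\dfrac{\log\log p}{\log p}\Big)$ |
| $\ell=4$ | $\Theta\Big(\dfrac{\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}{p\sqrt\lambda}\Big)$ | $\Theta\Big(\dfrac{\mathrm{IN}}{\sqrt p}\sqrt{\dfrac{\log\log p}{\log p}}\Big)$ |
| $\ell\ge5$ | $\Theta\Big(\dfrac{\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}{p}\Big)$ | $\Theta\Big(\dfrac{\mathrm{IN}}{\sqrt p}\Big)$ |

*Table 1: Bounds for $\mathrm{IN}\le\mathrm{OUT}\le p\cdot\mathrm{IN}$. The upper bounds in the first two rows assume $\mathrm{IN}\ge p^{\alpha+3}$, where $\alpha$ is the largest number of attributes shared by two relations.*

**Where the known algorithm is optimal.** If $\mathrm{OUT}\le p^{1-\delta}\cdot\mathrm{IN}$ for a constant $\delta>0$, then $\lambda=\Theta(1)$. In this range the algorithm of [8] is optimal up to a constant for every acyclic join with $\ell\ge3$. For large enough inputs, it stays optimal all the way to $\mathrm{OUT}=p\cdot\mathrm{IN}$ if and only if $\ell\ge5$.

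**The line-3 join.** Here we need only $\mathrm{IN}\ge p^{1+\epsilon}$, and we cover all output sizes. The first row of the table remains valid up to $\mathrm{OUT}=p\log^2p\cdot\mathrm{IN}$ (Theorems 1 and 2). So the worst-case load $\Theta(\mathrm{IN}/\sqrt p)$ is first needed at $\mathrm{OUT}=\Theta(p\log^2p\cdot\mathrm{IN})$, and not at $p\cdot\mathrm{IN}$.

**Cyclic joins.** For the triangle, Hu and Yi prove a lower bound $\Omega(\min\{\mathrm{OUT}/(p\log\mathrm{IN}),\mathrm{IN}/p^{2/3}\})$. We show that every cyclic join has a constant $k\ge3$ such that load $\Omega(\mathrm{OUT}/p)$ is needed for $\mathrm{OUT}\le p^{(1-\delta)/k}\cdot\mathrm{IN}$ (Theorem 5). For the triangle, $k=3$. We do not give a matching algorithm for cyclic joins.

### 1.4 Other related results

Much of the work on MPC joins concerns the worst case over all output sizes [9]. Hu and Tao [6] compute every acyclic join with load $O(\mathrm{IN}/p^{1/\rho})$, where $\rho$ is the fractional edge cover number. Frisk, Fan and Koutris [5] give an algorithm for arbitrary joins. These bounds do not depend on $\mathrm{OUT}$, and we know of no published improvement to either bound of [8] in the range studied here.

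Our saving adapts the subset-table idea of Lupanov [10] and the Four Russians [1], in the sparse form used by Blelloch, Vassilevska and Williams [3]. Here a table entry becomes a server. Lemma 3 uses the root-to-node factorization familiar from factorised databases [11].

The lower bounds follow the counting method of [7, 8], and our line-3 and triangle instances are regular versions of those in [8]. The separation of the three rows of Table 1 comes from new line-4 and line-5 instances. Reducing cyclic queries to chordless cycles and uncovered cliques is standard; see Brault-Baron [4].

## 2 MPC Primitives

Let $N\ge p^{1+\epsilon}$ be an upper bound on the input size of an operation, and $Z$ an upper bound on its output size. The following take $O(1)$ rounds; see [7] and [8, Sections 2, 3 and 6].

**Basic operations.** Sorting, prefix sums, sum-by-key, numbering the items of each key, and lookups have load $O(N/p)$. So does *packing*, which puts items of weight at most 1 and total weight $W$ into at most $1+2W$ unit bins.

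**Dangling tuples and counting.** In an acyclic join, the *dangling* tuples, which occur in no result, can be removed with load $O(N/p)$. With the same load we can count the results grouped by any set of attributes contained in one relation.

**Materializing.** The Yannakakis algorithm [12] computes and stores an acyclic join with load $O((N+Z)/p)$. A stored result carries its constituent tuples.

**Hierarchical joins.** A hierarchical join can be computed with load $O(N/p+\sqrt{Z/p})$ [8, Corollary 1].

**Splitting.** Suppose each tuple has one of $O(1)$ labels. Choosing one label for each relation defines a sub-instance, which we call a *part*. The $O(1)$ parts partition the results, so we may treat them separately and ignore those with no result.

## 3 Line-3 Join

This section concerns $R_1(A,B)\Join R_2(B,C)\Join R_3(C,D)$. Group $R_1$ by $B$ and $R_3$ by $C$, so that each tuple of $R_2$ links two groups. In effect, the algorithm of [8] pays for one of the two groups once per link. We arrange for one copy of a group to serve about $\lambda$ links.

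### 3.1 Sharing a group among several links

We state the routing step in a form that Section 4 can reuse. An *item* consists of $O(1)$ tuples. We are given *left groups* and *right groups* of items, and a set $U$ of further items called *links*. Each link $u$ names a left group $X(u)$ and a right group $Y(u)$. To *serve* the links is to ensure that, for every $u$ and every $x\in X(u)$, some server holds $u$, $x$ and all of $Y(u)$.

**Lemma 1.** *Let $L\ge p^\epsilon$ and $\beta\ge1$, and let $K\ge1$ be an integer with $(21\beta^2)^K\le\sqrt p$. Suppose that*

1. *every right group has at most $L/K$ items;*
2. *the groups on each side have at most $\beta\sqrt p\,L$ items in total;*
3. *$|U|=O(pL)$ and $\sum_{u\in U}|X(u)|=O(KpL)$.*

*Then the links can be served in $O(1)$ rounds with load $O(L)$.*

*Proof.* Note that $K\le\log p=O(L)$. First cut each left group into pieces of at most $L$ items, copying its links for each piece. This adds $O(Kp)$ links and leaves $\sum_u|X(u)|$ unchanged. We may therefore assume that left groups have at most $L$ items.

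**Step (1): Forming blocks.** Pack the right groups into *cells* of at most $L/K$ items. There are at most $3\beta\sqrt pK$ cells. Divide them evenly among $\sigma=\lfloor\sqrt p/\beta\rfloor$ *stripes*. As $\sigma\ge\sqrt p/(2\beta)$, a stripe has at most $7\beta^2K$ cells.

A *block* is a set of at most $K$ cells from one stripe, so it contains at most $L$ items. Using $\sum_{i\le K}\binom si\le(3s/K)^K$ for $s\ge K$, the number of blocks is at most $\sigma(21\beta^2)^K\le p$.

**Step (2): Forming requests.** For each left group $X$ and each stripe, list the distinct cells of that stripe reached by links of $X$. Cut the list into runs of $K$ cells, the last possibly shorter. Every run is a block. It gives a *request*, which consists of a copy of $X$ and the links from $X$ into that block.

If $X$ has $d(X)$ links, it makes at most $d(X)/K+\sigma$ requests. The total size of the requests is therefore at most
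$$|U|+\frac1K\sum_u|X(u)|+\sigma\beta\sqrt p\,L=O(pL).$$
Cut any request with more than $L$ links into requests with at most $L$ links, each with its own copy of $X$. This adds $O(|U|)$ to the total. Every request now has size at most $2L$.

**Step (3): Assigning servers.** Sort the requests by block and compute prefix sums of their sizes. Start a new bin whenever the block changes or the sum passes a multiple of $L$. This gives $O(p)$ bins of size $O(L)$, each associated with one block. Assign $O(1)$ bins to each server, and send it their requests and the contents of their blocks. All links are then served.

It remains to check the bookkeeping. The runs are found by sorting and numbering $O(pL)$ records. A run has $O(L)$ entries, so one server can read it and determine the number of its block. To deliver the items, join them with the lists of (left group, bin) and (cell, bin) pairs. These joins, like the initial copying of links, have input and output size $O(pL)$. Every operation thus has load $O(L)$. ∎

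### 3.2 Algorithm

Let $N=\mathrm{IN}$, $\theta=\tau/\lambda$ and $L=\theta N/p$. If $\lambda$ is below a suitable constant, the algorithm of [8] already has load $O(L)$. Otherwise $p$ is large, and (1) gives $\theta^2\ge p/\xi=p^{1-1/\lambda}\ge1$. Set
$$\beta=\sqrt\xi,\qquad K=\Big\lfloor\frac{\log p}{2\log(21\beta^2)}\Big\rfloor=\Theta(\lambda).$$
By (1), $N=(\sqrt p/\theta)\sqrt p\,L\le\beta\sqrt p\,L$.

Remove dangling tuples, and let $w(b)$ and $w(c)$ be the group sizes in $R_1$ and $R_3$. Split $R_2$ according to whether $w(b)\le w(c)$. By symmetry, consider the part in which this holds. The Cauchy–Schwarz inequality gives
$$\sum_{(b,c)}w(b)\le\sum_{(b,c)}\sqrt{w(b)w(c)}\le\sqrt{N\cdot\mathrm{OUT}}=\lambda pL.$$

Use the groups of $R_1$ as left groups and the tuples of $R_2$ as links. For right groups, cut the groups of $R_3$ into pieces of at most $L/K$ tuples, copying the links accordingly. The copying increases $|U|$ and $\sum_u|X(u)|$ by
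$$O\Big(\frac KL\sum_{(b,c)}w(b)w(c)\Big)=O(K\lambda^2\theta p)=O(pL),$$
since $N/p\ge p^\epsilon$. Lemma 1 applies, and serving the links produces every result.

**Theorem 1.** *For $\mathrm{IN}\ge p^{1+\epsilon}$ and $\mathrm{IN}\le\mathrm{OUT}\le p\log^2p\cdot\mathrm{IN}$, the line-3 join can be computed in $O(1)$ rounds with load $O(\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}/(p\lambda))$.*

### 3.3 Lower bound

All our lower bounds use the following conventions. We set $N=\lfloor\mathrm{IN}/m\rfloor$ and put at most $N$ tuples in each relation. We assume that $p$ is large, since for bounded $p$ the claims reduce to $\Omega(\mathrm{IN}/p)$. We let $M$ be the largest number of distinct tuples held by one server over the whole computation, so that the load is $\Omega(M)$.

Some relations are edge sets of multigraphs. Parallel edges are stored as a single tuple. For the analysis, the *weight* of a result is the product of the multiplicities of its tuples. The servers together must emit the entire weight.

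For a bipartite multigraph $G$, let $G(S,T)$ be the number of edges between $S$ and $T$.

**Lemma 2.** *Let $n,d\ge1$ and $\Delta\ge2$ be integers, and let $q\ge1$ satisfy $(q\Delta/(3d))^\Delta\ge27q^2$. There is a $d$-regular bipartite multigraph $G$ with $n$ vertices on each side such that*
$$G(S,T)\le\Delta\max\{|S|,|T|\}\qquad\text{whenever }|S|,|T|\le n/q.$$

*Proof.* Take the union of $d$ independent random perfect matchings. It suffices to consider $|S|=|T|=j$ with $1\le j\le n/q$. Any $\Delta j$ specified edges leaving $S$ all end in $T$ with probability at most $(j/n)^{\Delta j}$. With $x=n/j\ge q$, the probability that some pair of $j$-sets fails is at most
$$\binom nj^2\binom{dj}{\Delta j}x^{-\Delta j}\le\Big[9x^2\Big(\frac{3d}{\Delta x}\Big)^\Delta\Big]^j\le3^{-j}.$$
The last step holds because the bracket is non-increasing in $x$. These probabilities sum to less than 1. ∎

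As in [8], we may restrict attention to *whole groups*. Suppose the first and last relations of a line join each consist of $n$ groups of $w$ tuples, and $M\le rw$ for an integer $r\le n$. Fix the tuples that a server holds from the other relations. The weight it can emit is then bilinear, with nonnegative coefficients, in the numbers of tuples it holds from the groups at the two ends. This weight is therefore at most what the server could emit with $r$ whole groups at each end.

**Theorem 2.** *Under the assumptions of Theorem 1, every tuple-based $O(1)$-round algorithm for the line-3 join has load $\Omega(\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}/(p\lambda))$ on some instance.*

*Proof.* Set
$$d=\lfloor\tau\rfloor,\quad n=\lfloor N/d\rfloor,\quad\Delta=\lceil6\lambda\rceil,\quad q=2p\Delta/d,\quad r=\lfloor n/q\rfloor.$$
For large $p$ we have $q,r\ge1$. By (1), $q\Delta/(3d)\ge24p\lambda^2/\tau^2\ge\sqrt\xi$. Hence
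$$(q\Delta/(3d))^\Delta\ge\xi^{3\lambda}=p^3\ge27q^2.$$

Let $R_2$ be the graph of Lemma 2. Give each $B$-value $d$ tuples in $R_1$ and each $C$-value $d$ tuples in $R_3$. The total weight, which bounds the number of results, is $nd^3\le\tau^2N$.

If $M\le rd$, each server emits weight at most $d^2\Delta r\le nd^3/(2p)$, which is too little. Thus $M>rd=\Omega(\tau N/(p\lambda))$. ∎

At $\mathrm{OUT}=p\log^2p\cdot\mathrm{IN}$ this bound is $\Omega(\mathrm{IN}/\sqrt p)$. It persists for larger $\mathrm{OUT}$, where the worst-case optimal algorithm [6, 9] matches it.

## 4 Acyclic Joins

### 4.1 Algorithm

Let $\mathcal Q$ be acyclic with $\ell\in\{3,4\}$. Assume $\mathrm{IN}\le\mathrm{OUT}\le p\cdot\mathrm{IN}$ and $N=\mathrm{IN}\ge p^{\alpha+3}$.

The plan is as follows. If the results fan out in three directions of the join tree, factorization already gives the required saving. Otherwise nearly all the fan-out lies along one path. A bound on $\ell$ lets us cover this path with two or three attributes, and then Lemma 1 applies.

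Remove dangling tuples. Whenever $e\subseteq f$, attach to each tuple of $R(f)$ its matching tuple of $R(e)$, and delete $e$. This does not change $\ell$. Fix a join tree of the remaining query.

An *arc* $e\to f$ is an ordered pair of adjacent nodes. Its *branch* is the component containing $f$ after the tree edge $ef$ is deleted. The join *along* a subtree is the join of the relations at its nodes.

We first show that only the joins along paths matter in the square-root bound.

**Lemma 3.** *Let $\theta\ge1$. Suppose an acyclic instance has at most $N$ tuples and $\mathrm{OUT}$ results, and the join along every path of the join tree has size at most $\theta^2N$. Then it can be computed in $O(1)$ rounds with load $O(\theta N/p+\sqrt{\mathrm{OUT}/p})$.*

*Proof.* Assume there are at least two nodes. For each arc $e\to f$, each path $\pi$ starting at $f$ within its branch, and each $t\in R(e)$, count the results along $\pi$ that agree with $t$. Split according to which counts exceed $\theta$, and fix a part. Call an arc *large* if one of its counts exceeds $\theta$.

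Choose a large arc $e\to f$ with the smallest branch, or any arc if none is large. Delete the tree edge $ef$, and root the two sides at $e$ and $f$. For each node $g$, let $J_g$ be the join, within the part, along the path from $g$ to its root.

We claim that $|J_g|\le\theta N$. On the side of $f$, this holds because no arc from $f$ to a child is large. If no arc is large, the same argument applies on the side of $e$. Otherwise there is a fixed path starting at $f$ along which every element of $J_g$ has more than $\theta$ extensions in the unsplit instance. The two paths together form one path, so $\theta|J_g|\le\theta^2N$.

Materialize all the $J_g$. Their join is the required one, and it is hierarchical. Indeed, an attribute of $e\cap f$ occurs in every $J_g$. Any other attribute occurs in $J_g$ exactly when $g$ lies in the subtree rooted at the highest node containing that attribute. The hierarchical-join primitive finishes the computation. ∎

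**Parameters.** Put $\theta=\tau/\lambda$ if $\ell=3$, and $\theta=\tau/\sqrt\lambda$ if $\ell=4$. Set
$$L=\frac{\theta N}p,\qquad\Gamma=\log^2p,\qquad\beta=\xi^{m+1},\qquad K=\Big\lfloor\frac{\log p}{2\log(21\beta^2)}\Big\rfloor.$$
As before, we may assume that $\lambda$, and hence $p$, exceeds a large constant. Then $K=\Theta(\lambda)$, and (1) gives $\theta\ge\sqrt{p/\xi}\ge p^{1/4}$. Moreover $\Gamma\le\xi$, because $\tau^2\le p$. It follows that
$$K\Gamma^m\le\theta,\qquad\Gamma^mN\le\beta\sqrt p\,L,\qquad\mathrm{OUT}/\Gamma\le\theta^2N,\qquad\sqrt{\mathrm{OUT}/p}\le L. \tag{2}$$

Keep these parameters fixed. We show by induction on the size of a subtree that any instance on it with at most $N$ tuples and $\mathrm{OUT}$ results can be computed with load $O(L)$. A single node is trivial.

**Step (1): Frequent values.** A value of an attribute is *frequent* if it occurs in more than $N/p$ tuples. Each attribute has at most $p$ frequent values. Split according to which attributes take frequent values, fix a part, and remove its dangling tuples. The attributes that do not take frequent values in this part are *light*.

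Suppose adjacent nodes $e,f$ share no light attribute. Then $e\cap f$ takes at most $p^\alpha$ values. For such a value $v$, let $g(v)$ and $g'(v)$ count the matching results on the two sides of $ef$. Since $\sum_vg(v)g'(v)\le\mathrm{OUT}$, the Cauchy–Schwarz inequality gives
$$\sum_v\min\{g(v),g'(v)\}\le\sqrt{p^\alpha\,\mathrm{OUT}}\le L.$$
The last step uses $N\ge p^{\alpha+3}\ge\lambda^2p^{\alpha+2}$.

Split according to which side is smaller. In each case, materialize the smaller side and broadcast it. The other side has at most $\mathrm{OUT}$ results, and we compute it by induction. Each of its results can be completed locally.

From now on, any two adjacent nodes share a light attribute.

**Step (2): Finding the spine.** For an arc $e\to f$ and $t\in R(e)$, let $\varphi_{e\to f}(t)$ be the number of results along the branch that agree with $t$. All these numbers are at least 1, and for each node $e$,
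$$\sum_{t\in R(e)}\ \prod_{f\text{ adjacent to }e}\varphi_{e\to f}(t)\le\mathrm{OUT}. \tag{3}$$

Split according to which of these numbers are at least $\Gamma$. Fix a part and remove its dangling tuples. Call an arc *wide* if its numbers are at least $\Gamma$ in this part. Below, $R(e)$ refers to the part, while $\varphi$ keeps its values from before the split.

If $f\to g$ is wide and $e\ne g$ is adjacent to $f$, then $e\to f$ is wide. Indeed, the tuples $t_e,t_f$ of any result satisfy $\varphi_{e\to f}(t_e)\ge\varphi_{f\to g}(t_f)$. There are three cases.

*Case (a): some node has no wide outgoing arc.* The part has at most $\Gamma^mN\le\theta N$ results, so we materialize it.

*Case (b): some node has at least three wide outgoing arcs.* Every path misses one of their branches. A result along the path extends to a full result of the part. Its portion in the missed branch can then be chosen in at least $\Gamma$ ways in the unsplit instance. The join along the path therefore has size at most $\mathrm{OUT}/\Gamma$. By (2), Lemma 3 gives load $O(L)$.

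*Case (c): every node has one or two wide outgoing arcs.* A tree has fewer edges than nodes, so some tree edge is wide in both directions. Take a maximal path $e_1,\dots,e_s$ of such tree edges, and call it the *spine*.

No arc leaving the spine is wide. At an interior node it would be a third wide arc. At an end, its reverse would also be wide, contradicting maximality. The remaining steps treat this case.

**Step (3): Covering the spine.** Choose a shortest sequence of light attributes $z_1,\dots,z_h$ such that $z_1\in e_1$, $z_h\in e_s$, and consecutive attributes share a spine node. One exists by Step (1).

**Lemma 4.** $h\le\ell-1$.

*Proof.* Assume $h\ge2$. By minimality, only $z_1$ lies in $e_1$, only $z_h$ lies in $e_s$, and nonconsecutive members share no spine node. In particular, $z_1\in e_2$ and $z_h\in e_{s-1}$.

As no edge contains another, we can choose $v\in e_1\setminus e_2$ and $v'\in e_s\setminus e_{s-1}$. On the spine, $v$ occurs only in $e_1$ and $v'$ only in $e_s$. Thus $v,z_1,\dots,z_h,v'$ are distinct, and two of them share a spine node exactly when they are consecutive.

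Three pairwise intersecting subtrees of a tree have a common node. So two attributes that occur on the spine and share any node also share a spine node. The sequence is therefore a minimal path of $\mathcal Q$, of length $h+1$. ∎

**Step (4): Computing the results.** Let $\hat R_i$ be the join of $R(e_i)$ with all branches that leave the spine at $e_i$. A tuple of $R(e_i)$ yields at most $\Gamma^m$ tuples of $\hat R_i$. By (2), we can materialize these relations. Their total size is at most $\beta\sqrt p\,L$, and each value of a light spine attribute occurs in at most $\Gamma^mN/p\le L/K$ of their tuples.

For $1<i<s$ and $t\in R(e_i)$, write $\varphi^-(t)=\varphi_{e_i\to e_{i-1}}(t)$ and $\varphi^+(t)=\varphi_{e_i\to e_{i+1}}(t)$. By (3), $\sum_t\varphi^-(t)\varphi^+(t)\le\mathrm{OUT}$.

**Lemma 5.** *Let $1<i<s$, and suppose a light attribute $z$ lies in all of $e_1,\dots,e_i$. If $R'\subseteq R(e_i)$ satisfies $\sum_{t\in R'}\varphi^+(t)=O(\lambda pL)$, then the results using a tuple of $R'$ can be emitted with load $O(L)$. The same holds with the spine reversed.*

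*Proof.* We apply Lemma 1. The right groups are the tuples of $\hat R_1,\dots,\hat R_i$, grouped by $z$. The left groups are the tuples of $\hat R_s$, grouped by $e_{s-1}\cap e_s$. The links are
$$U=R'\Join\hat R_{i+1}\Join\dots\Join\hat R_{s-1},$$
and each link names the two groups that agree with it. Conditions 1 and 2 were checked above.

For a link $u$, let $\psi(u)$ be the value of $\varphi_{e_{s-1}\to e_s}$ on its tuple from $R(e_{s-1})$. Then $\psi(u)\ge|X(u)|$, and $\psi(u)\ge\Gamma$ because the arc is wide.

A link together with one of its $\psi(u)$ completions gives a tuple $t\in R'$ and a result counted by $\varphi^+(t)$. This map is injective. Hence
$$\sum_u\psi(u)\le\sum_{t\in R'}\varphi^+(t)=O(KpL).$$
This bounds $\sum_u|X(u)|$ and gives $|U|=O(KpL/\Gamma)=O(pL)$. So $U$ can be materialized, and condition 3 holds.

Every required result is made of a link, one item of its left group, and items of its right group. Serving the links therefore suffices. ∎

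We finish according to the value of $h$.

*If $h=1$*, every $\hat R_i$ contains $z_1$. Pack their tuples by $z_1$-value into $O(p)$ bins of size $O(L)$, and join locally.

*If $h=2$*, choose $e_i$ containing $z_1$ and $z_2$. Then $1<i<s$, the attribute $z_1$ lies in $e_1,\dots,e_i$, and $z_2$ lies in $e_i,\dots,e_s$. We have
$$\sum_{t\in R(e_i)}\min\{\varphi^-(t),\varphi^+(t)\}\le\sqrt{N\cdot\mathrm{OUT}}\le\lambda pL.$$
Apply Lemma 5 to the tuples with $\varphi^+\le\varphi^-$, and its reversed form to the others.

*If $h=3$*, then $\ell=4$, so $\mathrm{OUT}/\theta=\lambda pL$. Choose $e_i$ containing $z_1,z_2$ and $e_j$ containing $z_2,z_3$. Then $1<i<j<s$.

The tuples of $R(e_i)$ with $\varphi^->\theta$ satisfy $\sum\varphi^+\le\mathrm{OUT}/\theta$. Handle them by Lemma 5 and delete them. Do the same, in reverse, for the tuples of $R(e_j)$ with $\varphi^+>\theta$.

Now join what remains of $R(e_i)$ with the branch of $e_i\to e_{i-1}$, and what remains of $R(e_j)$ with the branch of $e_j\to e_{j+1}$. Each tuple yields at most $\theta$ results. These two relations and $\hat R_i,\dots,\hat R_j$ all contain $z_2$, and their join is the set of remaining results. They have $O(\theta N)$ tuples in total and $O(\theta N/p)$ for each value of $z_2$. Pack by $z_2$-value and join locally.

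This completes the induction. The number of parts and of primitive calls depends only on the query.

**Theorem 3.** *Let $\mathcal Q$ be acyclic, $\mathrm{IN}\ge p^{\alpha+3}$ and $\mathrm{IN}\le\mathrm{OUT}\le p\cdot\mathrm{IN}$. Then $\mathcal Q$ can be computed in $O(1)$ rounds with load $O(\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}/(p\lambda))$ if $\ell=3$, and with load $O(\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}/(p\sqrt\lambda))$ if $\ell=4$.*

### 4.2 Lower bound

We return to the conventions of Section 3.3, with $1\le\tau\le\sqrt p$.

For the line-4 join, we make each middle value connect about $\lambda$ groups on either side. A group shipped for one middle value then already meets $\lambda$ groups at the other end. The proof shows that no choice of groups does asymptotically better.

**Lemma 6.** *The line-4 join has an instance with at most $N$ tuples per relation and at most $\tau^2N$ results on which $M=\Omega(\tau N/(p\sqrt\lambda))$.*

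*Proof.* Let $k=\lceil\lambda\rceil$ and $w=\lfloor\tau/\sqrt k\rfloor$. If $w=0$, an instance with $N$ disjoint results suffices. Otherwise put
$$n=\lfloor N/w\rfloor,\qquad h=\lfloor N/k\rfloor,\qquad r=\lfloor N/(50p)\rfloor,\qquad\mu=r/n\le w/p.$$

The attributes $x_1$ and $x_3$ have $n$ values each, and each value has a group of $w$ tuples in $R_1$ or $R_4$, respectively. The attribute $x_2$ has $h$ values. Each of them draws $k$ neighbors in $x_1$ and $k$ in $x_3$, all independently and uniformly. These draws define $R_2$ and $R_3$. The total weight is $hk^2w^2$, which lies between $Nkw^2/2$ and $\tau^2N$.

Fix a set $S$ of $r$ values of $x_1$ and a set $T$ of $r$ values of $x_3$. For a middle value $c$, let $u_c$ and $v_c$ count its draws in $S$ and $T$. The groups of $S$ and $T$ produce weight $w^2F(S,T)$, where $F(S,T)=\sum_cu_cv_c$.

Put $\gamma=p^{1/(4k)}\le\xi^{1/4}$. We use three facts:

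- $uv\le1+k(u-1)+k(v-1)$ for $1\le u,v\le k$;
- $\Pr[u_c=j]\le(k\mu)^j$, and likewise for $v_c$;
- $k\mu\gamma^k\le kp^{-1/4}\le1/2$ for large $p$.

Together they give
$$\mathbb E\,\gamma^{u_cv_c}\le1+\gamma\Big(\sum_{j\ge1}(k\mu)^j\gamma^{k(j-1)}\Big)^2\le1+4\gamma k^2\mu^2.$$
Now $\mu h\le2rw/k$, $kw^2\le\tau^2$ and $\xi\ge\log^2p$. By independence over $c$,
$$\ln\mathbb E\,\gamma^{F(S,T)}\le4\gamma k^2\mu^2h\le\frac{8r\gamma\tau^2}p\le\frac{16r\log^2p}{\xi^{3/4}}\le16r\sqrt{\log p}\le r\ln p.$$
Markov's inequality yields $\Pr[F(S,T)\ge20kr]\le p^r\cdot p^{-5r}$. There are at most $(3n/r)^{2r}\le p^{3r}$ pairs $(S,T)$. So some instance has $F(S,T)<20kr$ for all of them.

On this instance, if $M\le rw$, the servers together emit weight at most $20pkrw^2\le0.4Nkw^2$. This is less than the total weight. Hence $M>rw=\Omega(\tau N/(p\sqrt\lambda))$. ∎

With five relations, we can spread the fan-out on each side over two steps. All degrees are then far below $\sqrt p$, and Lemma 2 holds with a constant $\Delta$. This time we must also charge for the middle relation.

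**Lemma 7.** *The line-5 join has an instance with at most $N$ tuples per relation and at most $\tau^2N$ results on which $M=\Omega(\tau N/p)$.*

*Proof.* Put $d=\lfloor\sqrt\tau\rfloor\le p^{1/4}$ and $n=\lfloor N/d\rfloor$. Lemma 2 applies with $q=\sqrt p$ and $\Delta=6$. Let $R_2,R_3,R_4$ be copies of its graph, and let $R_1$ and $R_5$ consist of groups of $d$ tuples. The total weight is $nd^5\le\tau^2N$.

Let $r=\lfloor nd^2/(500p)\rfloor$, so that $1\le r\le n/q$. Suppose $M\le rd$, and consider one server. Give it $R_2$ and $R_4$ for free. We may assume that it holds the whole groups of a set $S$ of $r$ values of $x_1$ and a set $T$ of $r$ values of $x_4$.

Lemma 2, applied to single vertices, bounds all multiplicities by $\Delta$. The server's tuples from $R_3$ thus represent a multiset $F$ of at most $\Delta rd$ edges. For a value $b$ of $x_2$, let $u_b$ count its edges to $S$. For a value $c$ of $x_3$, let $v_c$ count its edges to $T$. The server emits weight at most
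$$d^2\sum_{bc\in F}u_bv_c.$$

Call $b$ *rich* if $u_b>\Delta$. There are fewer than $r$ rich values, since $r$ of them would span more than $\Delta r$ edges with $S$. Consequently $\sum_{b\text{ rich}}u_b\le\Delta r$. Define rich values $c$ in the same way; the same bounds hold for them. We divide the sum over $F$ into three parts.

- Edges with no rich endpoint contribute at most $\Delta rd\cdot\Delta^2$.
- Edges with exactly one rich endpoint contribute at most $2\cdot\Delta r\cdot d\cdot\Delta$.
- Consider the edges with two rich endpoints. By Lemma 2, every nonempty subgraph on the rich values has a vertex of degree at most $2\Delta$. Deleting such vertices repeatedly charges each edge to an endpoint, with at most $2\Delta$ edges charged to each. An edge charged to $b$ contributes at most $du_b$, and similarly for $c$. The total is at most $2\Delta\cdot d\cdot2\Delta r$.

The sum is at most $(\Delta^3+6\Delta^2)rd=432rd$. All servers together therefore emit weight at most $432prd^3<nd^5$, a contradiction. Hence $M>rd=\Omega(\tau N/p)$. ∎

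**Theorem 4.** *Let $\mathrm{IN}\ge p^{1+\epsilon}$ and $\mathrm{IN}\le\mathrm{OUT}\le p\cdot\mathrm{IN}$. Every tuple-based $O(1)$-round algorithm for a join with $\ell\ge3$ has load $\Omega(\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}/(p\lambda^c))$ on some instance, where $c=1$ if $\ell=3$, $c=1/2$ if $\ell=4$, and $c=0$ if $\ell\ge5$.*

*Proof.* We use the embedding of [8]. Take a minimal path of length $j=\min\{\ell,5\}$. Place on it the results $W$ of the line-$j$ instance from Theorem 2, Lemma 6 or Lemma 7. Give every other attribute one fixed value, and set $R(e)=\pi_eW$.

An edge meets the path in at most two attributes, and if in two, they are consecutive. So $|R(e)|\le N$. Each consecutive pair lies in some edge, and these edges are distinct. Hence the join is exactly $W$, and a server emitting a result holds the corresponding tuples of the line instance. The bound on $M$ carries over. ∎

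## 5 A Lower Bound on Cyclic Joins

Finally, Lemma 2 shows that the square-root bound cannot be extended to any larger class of joins.

**Theorem 5.** *For every cyclic join there is an integer $k\ge3$ with the following property. Fix $0<\delta<1$, and let $\mathrm{IN}\ge p^{1+\epsilon}$ and $\mathrm{IN}\le\mathrm{OUT}\le p^{(1-\delta)/k}\cdot\mathrm{IN}$. Then every tuple-based $O(1)$-round algorithm has load $\Omega(\mathrm{OUT}/p)$ on some instance. For the triangle, one can take $k=3$.*

*Proof.* Call two attributes adjacent if they lie in a common edge. A join is acyclic if and only if this graph is chordal and each of its cliques lies in an edge [2]. A cyclic join therefore has one of the following:

1. a set of $k\ge3$ attributes contained in no edge, any $k-1$ of which are contained in an edge;
2. a chordless cycle $x_1,\dots,x_j$ with $j\ge4$, in which case we put $k=3$.

Set
$$d=\lfloor\mathrm{OUT}/\mathrm{IN}\rfloor,\qquad n=\lfloor N/d^{k-2}\rfloor,\qquad q=p/d^{k-1},\qquad\Delta=\lceil3/\delta\rceil.$$
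Since $q/d\ge p^\delta$, we have $(q\Delta/(3d))^\Delta\ge p^3\ge27q^2$. Let $G$ be the graph of Lemma 2, and let
$$W=\{(a,b,c):a\in\{1,\dots,d\}^{k-2},\ bc\in G\}.$$
The total weight of $W$ is $nd^{k-1}$, which is $\Theta(\mathrm{OUT})$ and at most $\mathrm{OUT}$.

In case 1, assign the $k$ coordinates of $W$ to the $k$ attributes. In case 2, set $x_1=a$, $x_2=b$ and $x_3=\dots=x_j=c$. Give all other attributes one fixed value, and let $R(e)=\pi_eW$.

Every relation omits at least one coordinate of $W$, so it has at most $nd^{k-2}\le N$ tuples. The constraint $bc\in G$, and each equality between consecutive attributes in case 2, is enforced by some relation. The join is therefore $W$. Moreover, one relation consists of the pairs $(a,b)$ and another of the pairs $(a,c)$.

If $M>n/q=nd^{k-1}/p$, we are done. Otherwise fix a server. Let $S_a$ be the set of $b$ for which it holds $(a,b)$, and $T_a$ the set of $c$ for which it holds $(a,c)$. All these sets have size at most $M\le n/q$. The server thus emits weight at most
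$$\sum_aG(S_a,T_a)\le\Delta\sum_a(|S_a|+|T_a|)\le\Delta M.$$
It follows that $M\ge nd^{k-1}/(p\Delta)=\Omega(\mathrm{OUT}/p)$. ∎

**Remark.** An argument that charges only for tuples cannot improve this bound. If routing information is free, each server can be sent the tuples of $\lceil\mathrm{OUT}/p\rceil$ results. Whether that load is achievable when all messages are charged is the question left open for the triangle in [8], and we do not settle it.
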